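# Online Learning: Algebraic Norms and a Universal Burkholder Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The Burkholder method turns a martingale inequality into an adaptive online algorithm, provided one can find the special function that certifies the inequality. Such functions have been discovered one geometry at a time. We show that a single closed formula works for every norm whose $p$th power is a polynomial, in every dimension. It combines about $p/2$ values of the norm and certifies the UMD inequality with constant $O(p\log p)$, the optimal order for formulas of this kind. The resulting parameter-free algorithm has regret $O(p\log p)$ times the empirical Rademacher complexity, and for some of these norms every algorithm loses a factor of order $p$. We also answer a question of Foster, Rakhlin and Sridharan: the sum-of-squares search for Burkholder functions is complete up to a factor $O(\log p)$ for sos-convex norms, and incomplete for general polynomial norms.

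A similar statement holds with no convex polynomial at hand. If the unit sphere of a norm, or of its dual, lies on any algebraic hypersurface of degree $D$, then regret $O(D^2)$ times the empirical Rademacher complexity is achievable, and the UMD constant is $O(D^4)$. The same argument shows that a Banach space with a $C^\infty$ bump function is UMD if and only if it does not contain $c_0$.

## 1 Introduction

The empirical Rademacher complexity of the observed inputs is the smallest data-dependent regret bound an online learner can hope for (Foster et al., 2017). For linear classes, attaining it is a question about vector-valued martingales. Foster et al. (2017, 2018) showed that the relevant inequality, the *UMD inequality*, becomes an algorithm as soon as one can evaluate a special function that certifies it.

The difficulty is to find this *Burkholder function*. Each of their constructions uses the structure of a particular norm, and both papers report that no explicit function was known even for Schatten norms. Foster et al. (2018, Section 9) therefore proposed a "plug-and-play" approach: when the target is a polynomial, search for a polynomial Burkholder function by sum-of-squares programming. They asked for conditions under which this search is complete. It could fail in three ways. The inequality might be false, a true inequality might have no polynomial certificate, or the certificate might have no sum-of-squares proof.

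We show that, for norms, the first two failures do not occur. For each even $p$ there are numbers $c_j,t_j$ such that
$$
\mathbf U(x,y)=3\|x\|^p-\sum_{j}c_j\|x+t_jy\|^p
$$
is a Burkholder function for *every* norm whose $p$th power $P$ is a polynomial (Theorem 1). The reason is that, along any line, the second derivative of $P$ in a fixed direction is a nonnegative polynomial of degree at most $p-2$. Such a polynomial cannot concentrate near one point, so curvature at $x$ forces curvature at the points $x+t_jy$. One quadrature rule then serves all norms. The third failure can occur, but not if the convexity of $P$ itself has a sum-of-squares proof (Theorem 2).

The formula gives a learner that only evaluates the norm and its gradient (Theorem 3). Its regret is within a factor $O(p\log p)$ of the empirical Rademacher complexity. We then drop the convex polynomial, and show that any polynomial vanishing on the unit sphere gives a bound depending only on its degree (Theorem 4). Lower bounds are in Theorem 5. None of the constants depends on the dimension or the horizon.

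The closest earlier work is Foster et al. (2017), which gives efficient Burkholder functions for $\ell_p$, group and Hilbert norms, including a polynomial one for even powers of a scalar. Later adaptive matrix methods are also designed for specific geometries (Foster et al., 2018; Jiang et al., 2026). In analysis, the UMD property is known for noncommutative $L_p$ spaces with constant $O(p)$ when $p\ge2$ (Randrianantoanina, 2002), and for operator spaces built on UMD symmetric function spaces (Huang and Sukochev, 2026). Those proofs rely on an operator algebra, which a general polynomial norm lacks. Kalton et al. (2008) related convexity of polynomials to UMD in degree two: a quadratic form is a difference of continuous convex functions exactly when its operator is UMD.

## 2 Problem Setup and Polynomial Norms

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual $\|\cdot\|_\star$. In round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\widehat y_t\in\mathbb R$, and then sees $y_t$. The loss $\ell$ is convex and $1$-Lipschitz in its first argument. We compare
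$$
\mathrm{Reg}_n=\sum_{t=1}^n\ell(\widehat y_t,y_t)-\min_{\|w\|_\star\le1}\sum_{t=1}^n\ell(\langle w,x_t\rangle,y_t)
\qquad\text{with}\qquad
\mathrm{Rad}(x_{1:n})=\mathbb E_\epsilon\Big\|\sum_{t=1}^n\epsilon_tx_t\Big\|,
$$
where the $\epsilon_t$ are independent Rademacher signs. Let $\delta_t\in[-1,1]$ be a subderivative of $\ell(\cdot,y_t)$ at $\widehat y_t$, and let $S_t=\sum_{k\le t}\delta_kx_k$. Convexity gives
$$
\mathrm{Reg}_n\le\sum_{t=1}^n\delta_t\widehat y_t+\|S_n\|.\tag{1}
$$
For the absolute loss and inputs in the unit ball, every achievable regret bound $\mathcal A(x_{1:n})$ is at least $\mathrm{Rad}(x_{1:n})$ (Foster et al., 2017, Lemma 1). A strategy with regret $K\cdot\mathrm{Rad}$ therefore attains all such bounds at once, up to the factor $K$.

**Additional notation.** We write $|\cdot|$ for the Euclidean norm and $\nabla^2P(x)[h]$ for the second derivative of $P$ at $x$ in direction $h$. A *form* is a homogeneous polynomial. A *tree* is a finite sequence $\mathbf x_t=\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})$ indexed by signs. By the inequalities of Lévy and Jensen,
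$$
\mathbb E_\epsilon\max_{t\le n}\Big\|\sum_{k\le t}\epsilon_kx_k\Big\|+\max_{t\le n}\|x_t\|\le3\,\mathrm{Rad}(x_{1:n}).\tag{2}
$$

### 2.1 Polynomial Norms

**Definition 1.** A norm is *polynomial of degree $p$* if $P=\|\cdot\|^p$ is a form of degree $p$.

These are exactly the $p$th roots of convex positive definite forms (Ahmadi et al., 2019, Theorem 2.1). The degree is even and can be replaced by any multiple of itself, so we assume $p\ge4$ throughout.

**Example 1.** The $\ell_p$ and Schatten $p$-norms are polynomial for even $p$. The class is closed under passing to subspaces and taking $\ell_p$-sums. It therefore contains every nested norm $\ell_{p_1}(\ell_{p_2}(\cdots))$ in which each exponent is even and divides the preceding one. The degree is $p_1$, whatever the depth.

## 3 Martingale Inequalities and a Universal Burkholder Function

We use the following definition of Foster et al. (2017), which goes back to Burkholder (1984).

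**Definition 2.** A function $\mathbf U:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is a *Burkholder function with constant $\beta$* if:

- $1^o$ $\mathbf U(0,0)\le0$.
- $2^o$ $\mathbf U(x,y)\ge\|x\|^p-\beta^p\|y\|^p$ for all $x,y$.
- $3^o$ The map $h\mapsto\mathbf U(x+h,y+\sigma h)$ is concave for all $x,y$ and $\sigma=\pm1$.

We first describe the coefficients. For even $N$ and $1\le k\le N/2$, set
$$
a_k=\cot\frac{(2k-1)\pi}{2N},\qquad
\Lambda_N=\sum_ka_k,\qquad
\varphi(\tau)=\sum_k\arctan(a_k\tau),\qquad
F(\tau)=\frac{(1+\tau)^N+(1-\tau)^N}{2}.
$$
Since $1/u-2/\pi\le\cot u\le1/u$ on $(0,\pi/2]$, we have $\Lambda_N=\frac N\pi\log N+O(N)$.

Now let $N\in\{p,p+2\}$ be divisible by $4$, and put $m=N/2$ and $b=\frac52\Lambda_N$. The equation $\cos\varphi(\tau)=0$ has exactly $m$ real solutions $\tau_1,\dots,\tau_m$. Define
$$
t_j=b\tau_j,\qquad
c_j=\frac1{\Lambda_N\,\tau_j^2\,\varphi'(\tau_j)F(\tau_j)},\qquad
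\beta_p=2^{1/p}b\le3\Lambda_N .
$$

**Lemma 1.** We have $c_j>0$ and $|t_j|>1$ for all $j$. Moreover:

1. $3q(0)\le\sum_jc_j(|t_j|-1)^2q(t_j)$ for every polynomial $q\ge0$ on $\mathbb R$ of degree at most $p-2$.
2. $\sum_jc_j(1+|t_j|/b)^p\le2$.

Proofs omitted from the main text are in Appendix A.

**Theorem 1.** *For every polynomial norm of degree $p$, in any dimension,*
$$
\mathbf U(x,y)=3\|x\|^p-\sum_{j=1}^mc_j\|x+t_jy\|^p\tag{3}
$$
*is a Burkholder function with constant $\beta_p=O(p\log p)$. In addition, $h\mapsto\mathbf U(x+\alpha h,y+\sigma h)$ is concave for all $|\alpha|\le1$ and $\sigma=\pm1$.*

**Proof.** Clearly $\mathbf U(0,0)=0$. Since $\|x+t_jy\|\le(1+|t_j|/b)\max\{\|x\|,b\|y\|\}$, part 2 of Lemma 1 gives
$$
\mathbf U(x,y)\ge3\|x\|^p-2\max\{\|x\|,b\|y\|\}^p\ge\|x\|^p-\beta_p^p\|y\|^p .
$$
Next fix $x,y,h$. The function $q(t)=\nabla^2P(x+ty)[h]$ is a polynomial of degree at most $p-2$, and it is nonnegative because $P$ is convex. By part 1 of the lemma, the second derivative of $\mathbf U$ at $(x,y)$ in direction $(\alpha h,\sigma h)$ is
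$$
3\alpha^2q(0)-\sum_jc_j(\alpha+\sigma t_j)^2q(t_j)\le3q(0)-\sum_jc_j(|t_j|-1)^2q(t_j)\le0.\qquad\square
$$

For instance, every quartic norm has the Burkholder function
$$
3\|x\|^4-\tfrac1{16}\|x+5\sqrt2\,y\|^4-\tfrac1{16}\|x-5\sqrt2\,y\|^4,
$$
with constant less than $8.5$.

Applying Jensen's inequality to (3) one step at a time gives the UMD inequality.

**Corollary 1.** For every polynomial norm of degree $p$, every martingale difference sequence $(d_t)$ in $L_p$, and every predictable sequence $\alpha_t\in[-1,1]$,
$$
\mathbb E\Big\|\sum_{t=1}^n\alpha_td_t\Big\|^p\le\beta_p^p\;\mathbb E\Big\|\sum_{t=1}^nd_t\Big\|^p .
$$

On the real line the best constant is already $p-1$ (Burkholder, 1984). So $\beta_p$ is within a factor $O(\log p)$ of the best constant for *each* polynomial norm.

**Related work.** Lemma 1 uses Bernstein's classical method of interpolating at points determined by the phase of a weight. The order $p\log p$ also appears in Markov-type inequalities for forms on real normed spaces (Harris, 1997; Révész and Sarantopoulos, 2003).

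### 3.1 Completeness of the Sum-of-Squares Search

Call a polynomial $\mathbf U$ an *sos certificate with constant $\beta$* if $\mathbf U(0,0)\le0$ and the polynomials
$$
\mathbf U(x,y)-P(x)+\beta^pP(y),\qquad
2\mathbf U(x,y)-\mathbf U(x+h,y+\sigma h)-\mathbf U(x-h,y-\sigma h)\tag{4}
$$
are sums of squares for $\sigma=\pm1$. This is the program proposed by Foster et al. (2018), applied to the UMD inequality. Recall that $P$ is *sos-convex* if $\nabla^2P(x)[h]$ is a sum of squares in $(x,h)$.

**Theorem 2.**

1. *If $P$ is sos-convex, then (3) is an sos certificate with constant $\beta_p$. Thus the degree-$p$ program certifies the optimal constant up to a factor $O(\log p)$, in every dimension.*
2. *There is a quartic norm with no sos certificate of any degree and any constant.*

## 4 The Plug-and-Play Algorithm

To pass from $p$th moments to $\mathrm{Rad}$ without a learning rate, we add a running maximum to the state, as in Burkholder (1997). Write $\beta=\beta_p$. For a sign sequence $\epsilon$, let
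$$
Z_t=\sum_{k\le t}\epsilon_kx_k,\qquad M_t=\max_{k\le t}\big(\|Z_{k-1}\|+\|x_k\|\big),\qquad M_0=0,
$$
and define
$$
\widetilde y_t(\epsilon_{1:t-1})=-\frac{\langle\nabla_x\mathbf U(S_{t-1},Z_{t-1}),x_t\rangle}{p\,\big(\mathbf U(S_{t-1},Z_{t-1})+2\beta^pM_t^p\big)^{1-1/p}},\tag{5}
$$
with $\widetilde y_t=0$ if $M_t=0$.

**Theorem 3.** *For every polynomial norm of degree $p$ and every $n$:*

1. *The deterministic strategy $\widehat y_t=\mathbb E_\epsilon\widetilde y_t$ has $\mathrm{Reg}_n\le6\beta_p\mathrm{Rad}(x_{1:n})$ on every sequence.*
2. *Draw one new sign after each round and predict $\widehat y_t=\widetilde y_t$. If $x_{1:n}$ is fixed in advance, then $\mathbb E\,\mathrm{Reg}_n\le6\beta_p\mathrm{Rad}(x_{1:n})$. The labels may be adaptive.*
3. *In round $t$, average (5) over $t^3$ fresh sign sequences. Then $\mathbb E[\mathrm{Reg}_n-(6\beta_p+14)\mathrm{Rad}(x_{1:n})]\le0$ against any adaptive adversary with bounded inputs.*

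**Proof.** For $\|y\|\le M$, put
$$
A=\mathbf U(x,y)+2\beta^pM^p,\qquad W(x,y,M)=A^{1/p}-2\beta M.
$$
Property $2^o$ gives $A\ge\|x\|^p+\beta^pM^p$. Hence $W\ge\|x\|-2\beta M$, and
$$
\partial_MW=2\beta^pM^{p-1}A^{1/p-1}-2\beta\le0.
$$
The concavity in Theorem 1 gives, for $|\delta|\le1$ and $\epsilon=\pm1$,
$$
\mathbf U(x+\delta h,y+\epsilon h)\le\mathbf U(x,y)+\delta\langle\nabla_x\mathbf U(x,y),h\rangle+\epsilon\langle\nabla_y\mathbf U(x,y),h\rangle.\tag{6}
$$
Note that $\|Z_t\|\le M_t$ for all $t$. Combine (6) with the concavity of $A\mapsto A^{1/p}$, and then use monotonicity in $M$:
$$
\begin{aligned}
W(S_t,Z_t,M_t)&\le W(S_{t-1},Z_{t-1},M_t)-\delta_t\widetilde y_t+\epsilon_t\eta_t\\
&\le W(S_{t-1},Z_{t-1},M_{t-1})-\delta_t\widetilde y_t+\epsilon_t\eta_t .
\end{aligned}
$$
Here $\eta_t$ depends only on $(S_{t-1},Z_{t-1},M_t,x_t)$. Since $W(0,0,0)=0$, summing gives
$$
\sum_{t=1}^n\delta_t\widetilde y_t+\|S_n\|\le2\beta M_n+\sum_{t=1}^n\epsilon_t\eta_t\tag{7}
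$$
for all choices of $x_t$, $\delta_t\in[-1,1]$ and $\epsilon_t$.

For part 1, fix the realized $x_{1:n},\delta_{1:n}$ and average (7) over $\epsilon$. For part 2, take the expectation over the run. In both cases the last sum has mean zero, and $\mathbb EM_n\le3\,\mathrm{Rad}$ by (2). Now apply (1).

For part 3, use $|\langle\nabla P(z),h\rangle|\le p\|z\|^{p-1}\|h\|$ and part 2 of Lemma 1 to get $|\widetilde y_t|\le5\|x_t\|$. The conditional mean absolute sampling error in round $t$ is then at most $5\|x_t\|t^{-3/2}$. These bounds sum to at most $14\,\mathrm{Rad}(x_{1:n})$. Add them to the averaged form of (7). $\square$

**Implementation.** The strategy in part 2 stores $2d+1$ numbers, and evaluates $P$ and its directional derivative $O(p)$ times per round. The coefficients are computed once for each $p$. If the norm of interest satisfies $\|\cdot\|_0\le\|\cdot\|\le K\|\cdot\|_0$, all three bounds hold for $\|\cdot\|_0$ with an extra factor $K$.

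There is also a version with deterministic additive statistics. Let $G_\Sigma$ be a centered Gaussian vector with covariance $\frac\pi2\Sigma$.

**Proposition 1.** Fix $R>0$ and take the statistic $\mathbf T(x,\widehat y,\delta)=(\delta\widehat y,\delta x,xx^\top)$. The polynomial
$$
(a,x,\Sigma)\mapsto a+R^{1-p}\,\mathbb E\,\mathbf U(x,G_\Sigma)
$$
is a Burkholder function in the sense of Foster et al. (2018) for the regret bound $R+R^{1-p}\beta_p^p\,\mathbb E\|G_{\Sigma_n}\|^p$, where $\Sigma_n=\sum_tx_tx_t^\top$.

So one choice of sufficient statistic serves all polynomial norms.

## 5 Norms with an Algebraic Unit Sphere

**Definition 3.** A norm is *$D$-algebraic* if some real polynomial $Q$ of degree at most $D$ satisfies
$$
\max_{\|x\|\le1}|Q(x)|=1,\qquad\max_{\|x\|=1}|Q(x)|\le\tfrac12 .
$$

The polynomial need not be convex or homogeneous. The condition holds whenever a nonzero polynomial of degree $D$ vanishes on the unit sphere. In particular, it holds if the unit ball is a Boolean combination of polynomial inequalities whose degrees sum to $D$.

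**Theorem 4.** *Suppose that $\|\cdot\|$ or its dual has the form $\max_{i\le s}\|A_ix\|_i$, where the $A_i$ are linear maps and the norms $\|\cdot\|_i$ are $D$-algebraic. There is an absolute constant $C$ such that, with $K=CD^2\log(2s)$:*

1. *Some deterministic strategy has $\mathrm{Reg}_n\le K\,\mathrm{Rad}(x_{1:n})$ for all $n$ and all sequences.*
2. *The UMD constant in $L_2$ is at most $K^2$. That is, $\mathbb E\|\sum_t\varepsilon_td_t\|^2\le K^4\,\mathbb E\|\sum_td_t\|^2$ for all martingale differences $d_t$ and all fixed signs $\varepsilon_t$.*

Convexity is replaced by holomorphy: every polynomial of a complex martingale with rotation-invariant increments is again a martingale.

When $\|\cdot\|$ itself is $D$-algebraic, this gives an explicit strategy. Change the sign of $Q$ if necessary, and fix $x_0$ in the unit ball with $Q(x_0)=1$. Ignore rounds with $x_t=0$. The learner keeps a point $\zeta\in\mathbb C^d$, and acts as follows in round $t$.

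1. Let $G_{t-1}=\sum_{k<t}(\operatorname{Im}\omega_k)x_k$ and $M_t=\max_{k\le t}(\|G_{k-1}\|+\|x_k\|)$. Let $R_t$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $180D^2M_t$.
2. Reset $\zeta$ to $x_0$ if $t=1$, or $R_t\ne R_{t-1}$, or $\|\operatorname{Re}\zeta\|>1$.
3. Predict $\widehat y_t=12\operatorname{Re}\langle\nabla Q(\zeta),x_t\rangle$ and observe $\delta_t$.
4. Draw $\omega_t=e^{i\vartheta}$ with density $(1+\delta_t\cos\vartheta)/2\pi$, and add $\omega_tx_t/R_t$ to $\zeta$.

**Proposition 2.** If $x_{1:n}$ is fixed in advance, this strategy has $\mathbb E\,\mathrm{Reg}_n\le CD^2\,\mathrm{Rad}(x_{1:n})$ for an absolute constant $C$.

**Related work.** Applying a power to an analytic function is the idea behind Riesz's (1928) proof of the conjugate function theorem. The passage from conjugate functions to UMD is due to Bourgain (1983), and we use a Brownian version in the spirit of Garling (1986). Together these ideas already give *some* dimension-free UMD constant for polynomial norms, although we have not seen this recorded. Theorem 4 needs only an equation for the sphere, and its constant is polynomial in the degree.

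## 6 Examples

### 6.1 Matrix and Hyperbolic Prediction

Taking $P(X)=\operatorname{tr}(XX^\top)^{p/2}$ in (3) gives an explicit Burkholder function for the even Schatten norms, of the kind sought by Foster et al. (2017, 2018). The same formula applies where there are no matrices.

Let $H$ be a form of degree $r$ that is *hyperbolic* in direction $e$. This means that $H(e)\ne0$ and that $t\mapsto H(te-x)$ has only real roots $\lambda_1(x),\dots,\lambda_r(x)$. Assume the roots all vanish only at $x=0$. For even $p$, the sum $\sum_i\lambda_i(x)^p$ is a form by Newton's identities. It is convex, because every symmetric convex function of the roots is convex in $x$ (Bauschke et al., 2001). Taking $p$ of order $\log r$ gives the following.

**Corollary 2.** For the norm $\max_i|\lambda_i(x)|$ with $r\ge3$, the strategies of Theorem 3 have regret $O(\log r\log\log r)\cdot\mathrm{Rad}(x_{1:n})$. They access the norm only by evaluating $H$.

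For $H=\det$ this is prediction with the nuclear norm ball. There the specialized method of Foster et al. (2018) has the better leading factor $\sqrt{\log r}$. It uses matrix squares and Lieb's theorem, which are not available for general $H$.

### 6.2 Tensor Prediction

For $k\ge2$, the Gowers box norm of a $k$-tensor is given by
$$
\|T\|_\square^{2^k}=\sum_{i^0,i^1\in[d]^k}\ \prod_{\omega\in\{0,1\}^k}T(i_1^{\omega_1},\dots,i_k^{\omega_k}).
$$
It is polynomial of degree $2^k$. Its UMD constant in $L_{2^k}$ and its regret factor are therefore $O(k2^k)$, for every $d$. Hatami (2009) studied the smoothness and convexity of norms of this type.

### 6.3 Smooth Banach Spaces

A *bump* is a nonzero real function with bounded support. Deville (1990) proved that if a real Banach space has a $C^\infty$ Fréchet smooth bump and contains no isomorphic copy of $c_0$, then it carries a continuous polynomial $q$ with $q(0)=0$ and $|q|\ge1$ on the unit sphere. Such spaces were known to be superreflexive, which is strictly weaker than UMD (Bourgain, 1983).

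**Corollary 3.** A real Banach space with a $C^\infty$ Fréchet smooth bump is UMD if and only if it contains no isomorphic copy of $c_0$.

**Proof.** UMD spaces are reflexive, so they do not contain $c_0$. Conversely, take $q$ as above and let $A$ bound $|q|$ on the unit ball. For large $k$, the polynomial $Q=(1-q^2/A^2)^k$ satisfies Definition 3 on every finite-dimensional subspace. Theorem 4 bounds the UMD constants of these subspaces uniformly, which suffices by approximation with simple martingales. $\square$

## 7 Necessary Conditions

Say that a norm has *price at least $K$* if, for the absolute loss, every randomized strategy has $\mathbb E\,\mathrm{Reg}_n\ge K\,\mathrm{Rad}(x_{1:n})>0$ on some fixed sequence.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold.*

1. *For every even $p\ge4$, some polynomial norm of degree $p$ has price at least $cp$.*
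2. *Let $p\ge6$ be even. Suppose one formula $\sum_j\gamma_j\|u_jx+v_jy\|^p$ is a Burkholder function with constant $\beta$ for all polynomial norms of degree $p$. Then $\beta\ge\Lambda_p$.*
3. *For every $D\ge14$, some $D$-algebraic norm has price at least $cD^2$.*

Part 2 shows that (3) is optimal among universal formulas up to an absolute factor. That factor is at most $3$ when $4$ divides $p$.

Part 1 needs a new norm, because the usual example, a tree of experts inside $\ell_\infty^{2^p}$, gives only $\sqrt p$. We encode a tree with $2^{p^2}$ branches by a convex form of degree $p$.

## 8 Discussion

**What remains open.** The worst price among polynomial norms lies between the orders $p$ and $p\log p$. By Theorem 5, a better universal formula cannot close this gap. The exponent in $D^2$ is sharp for Definition 3, but for polynomials that vanish exactly on the sphere our lower bound is only of order $D$.

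**Computation.** Our explicit strategies require the norm on the inputs to be polynomial or algebraic. Proposition 2 also requires the point $x_0$. When only the comparator set has this structure, the strategy of Theorem 4 is not known to be efficient.

**General statistics.** Some restriction on the target is needed for the search to be automatic. Take the statistic $\mathbf T(x,\widehat y,\delta)=x$ on inputs $\{0,e_1,\dots,e_k\}$, and the target $V=\frac12-q^2$ for an integer polynomial $q$. A Burkholder function exists exactly when $q$ has no root in nonnegative integers. This is Hilbert's tenth problem, which is undecidable.

## References

A. A. Ahmadi, E. de Klerk, and G. Hall. Polynomial norms. *SIAM J. Optim.*, 29, 2019.

H. Bauschke, O. Güler, A. Lewis, and H. Sendov. Hyperbolic polynomials and convex analysis. *Canad. J. Math.*, 53, 2001.

J. Bourgain. Some remarks on Banach spaces in which martingale difference sequences are unconditional. *Ark. Mat.*, 21, 1983.

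D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1, 1973.

D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 12, 1984.

D. Burkholder. Sharp norm comparison of martingale maximal functions and stochastic integrals. In *Proc. Norbert Wiener Centenary Congress*, 1997.

R. Deville. A characterization of $C^\infty$-smooth Banach spaces. *Bull. London Math. Soc.*, 22, 1990.

D. Foster, A. Rakhlin, and K. Sridharan. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.

D. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

D. J. H. Garling. Brownian motion and UMD-spaces. In *Probability and Banach Spaces*, Springer, 1986.

L. Harris. A Bernstein–Markov theorem for normed spaces. *J. Math. Anal. Appl.*, 208, 1997.

H. Hatami. On generalizations of Gowers norms and their geometry. arXiv:0903.3237, 2009.

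J. Huang and F. Sukochev. The UMD property of symmetric operator spaces. arXiv:2609.14282, 2026.

T. Hytönen, J. van Neerven, M. Veraar, and L. Weis. *Analysis in Banach Spaces, Volume I*. Springer, 2016.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

N. Kalton, S. Konyagin, and L. Veselý. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity*, 12, 2008.

N. Randrianantoanina. Non-commutative martingale transforms. *J. Funct. Anal.*, 194, 2002.

S. Révész and Y. Sarantopoulos. On Markov constants of homogeneous polynomials over real normed spaces. *East J. Approx.*, 9, 2003.

M. Riesz. Sur les fonctions conjuguées. *Math. Z.*, 27, 1928.

J. Saunderson. A convex form that is not a sum of squares. *Math. Oper. Res.*, 48, 2023.

## A Proofs

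### A.1 Proofs from Section 3 and Section 4

**Proof of Lemma 1.** Write $\Lambda=\Lambda_N$. Since $F(i\tan\vartheta)=\cos(N\vartheta)/\cos^N\vartheta$, the zeros of $F$ are $\pm i/a_k$. As $F(0)=1$, this gives $F(\tau)=\prod_k(1+a_k^2\tau^2)$. For real $\tau$ we may therefore write
$$
\prod_k(1+ia_k\tau)=\sqrt{F(\tau)}\,e^{i\varphi(\tau)}=\Pi_1(\tau)+i\Pi_2(\tau),\tag{8}
$$
where $\Pi_1,\Pi_2$ are real polynomials of degree at most $m$.

The phase $\varphi$ is odd and increases from $-m\pi/2$ to $m\pi/2$, with $0<\varphi'\le\varphi'(0)=\Lambda$. Since $m$ is even, $\Pi_1$ has the $m$ simple zeros $\tau_j$, and $|\tau_j|\ge\pi/(2\Lambda)$. At these zeros, $\Pi_2^2=F$ and $\Pi_1'=-\Pi_2\varphi'$.

Put $w_j=1/(\Lambda\tau_j^2\varphi'(\tau_j))=c_jF(\tau_j)$. Since $\Pi_1(0)=1$, Lagrange interpolation gives, for every polynomial $r$ of degree less than $m$,
$$
r(0)=-\sum_j\frac{r(\tau_j)}{\tau_j\Pi_1'(\tau_j)}=\Lambda\sum_jw_j\frac{\tau_j\,r(\tau_j)}{\Pi_2(\tau_j)} .
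$$
The choice $r=\Pi_2/\tau$ has $r(0)=\Lambda$, so $\sum_jw_j=1$. Part 2 follows because $(1+|\tau|)^p\le2F(\tau)$.

Jensen's inequality now gives $r(0)^2\le\Lambda^2\sum_jc_j\tau_j^2r(\tau_j)^2$. For $q$ as in part 1, the polynomial $q(b\tau)$ is a sum of squares of polynomials of degree less than $m$. Hence
$$
q(0)\le\Lambda^2\sum_jc_j\tau_j^2q(t_j).
$$
Finally, $|t_j|-1\ge(\frac52-\frac2\pi)\Lambda|\tau_j|\ge\sqrt3\,\Lambda|\tau_j|$. $\square$

**Proof of Theorem 2.** *Part 1.* On binary forms $f$ of degree $p$, consider the functionals $f\mapsto\nabla^2f(u)[v]$ with $|u|=|v|=1$. They form a compact set, and each is strictly positive on the form $|u|^p$. So the convex cone they generate is closed. By duality, it contains every linear functional that is nonnegative on convex binary forms.

A convex form of even degree $p$ is the $p$th power of a seminorm, and our proof of $2^o$ applies to seminorms. Hence
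$$
f\mapsto2f(1,0)-\sum_jc_jf(1,t_j)+\beta_p^pf(0,1)
$$
is a finite nonnegative combination of these functionals. Substitute $f(u)=P(u_1x+u_2y)$. Each term becomes $\nabla^2P(u_1x+u_2y)[v_1x+v_2y]$, which is a sum of squares. This handles the first polynomial in (4).

By Lemma 1, the functional $q\mapsto\sum_jc_j(1+\sigma t_j)^2q(1,t_j)-3q(1,0)$ is nonnegative on nonnegative binary forms of degree $p-2$. By the same duality argument it is a finite nonnegative combination of point evaluations. Substituting $q(u)=\nabla^2P(u_1x+u_2y)[h]$ shows that $-\nabla^2\mathbf U(x,y)[(h,\sigma h)]$ is a sum of squares. The second polynomial in (4) equals
$$
-\int_{-1}^1(1-|s|)\,\nabla^2\mathbf U(x+sh,y+s\sigma h)[(h,\sigma h)]\,ds.
$$
It is a sum of squares because the sums of squares of degree $p$ form a closed cone.

*Part 2.* Suppose a certificate exists. Then $\beta\ge p-1>1$. Add the first polynomial in (4) at $(h,h)$ and at $(-h,-h)$, the second at $x=y=0$ with $\sigma=1$, and the nonnegative constant $-2\mathbf U(0,0)$. The result is $2(\beta^p-1)P(h)$, so $P$ is a sum of squares.

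Saunderson (2023) gives a convex quartic form in $272$ variables that is not a sum of squares. Adding a small multiple of $|x|^4$ preserves both properties and makes the form positive definite. $\square$

**Proof of Proposition 1.** We check the three properties required by Foster et al. (2018). The function vanishes at the origin. By $2^o$ and $\|x\|\le R+R^{1-p}\|x\|^p$, it dominates
$$
V(a,x,\Sigma)=a+\|x\|-R-R^{1-p}\beta_p^p\,\mathbb E\|G_\Sigma\|^p,
$$
and by (1), $V$ dominates the regret minus the stated bound.

For restricted concavity, let $\alpha\in[-1,1]$ have mean zero and let $\gamma\sim\mathcal N(0,\pi/2)$, with $\alpha,\gamma,G_\Sigma$ independent. Put $\epsilon=\operatorname{sgn}\gamma$, so that $\mathbb E[\gamma\mid\epsilon]=\epsilon$. Since (3) is concave in $y$, Jensen's inequality and (6) give
$$
\mathbb E\,\mathbf U(x+\alpha h,G_\Sigma+\gamma h)\le\mathbb E\,\mathbf U(x+\alpha h,G_\Sigma+\epsilon h)\le\mathbb E\,\mathbf U(x,G_\Sigma).
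$$
The vector $G_\Sigma+\gamma h$ has the law of $G_{\Sigma+hh^\top}$, and the increment $\alpha\widehat y$ has mean zero. $\square$

### A.2 Proofs from Section 5

**Lemma 2.** Let $Q$ have degree at most $D$, with $|Q|\le1$ on the unit ball. If $\|x\|\le1$ and $\|u\|+\|v\|\le\gamma\le1/(4D^2)$, then
$$
|Q(x+u+iv)-Q(x)|\le15D^2\gamma .
$$

**Proof.** Put $\eta=1/(4D^2)$ and choose $s$ with $\sinh s=1/D$. Let $\|y\|\le1+\eta$ and $\|z\|\le\eta$, and set $y'=y/\cosh s$ and $z'=z/\sinh s$. Then
$$
\|y'\|^2+\|z'\|^2\le\frac{(1+\eta)^2}{1+4\eta}+\frac\eta4\le1 .
$$
So $T(\vartheta)=Q(y'\cos\vartheta+z'\sin\vartheta)$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ on the real line. The maximum principle gives $|Q(y+iz)|=|T(is)|\le e^{Ds}\le e$.

It follows that $\lambda\mapsto Q(x+\lambda(u+iv))-Q(x)$ is bounded by $e+1$ on the disc $|\lambda|\le\eta/\gamma$. Apply the Schwarz lemma at $\lambda=1$, and note that $4(e+1)<15$. $\square$

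**Proof of Theorem 4.** Work on the filtration of a planar Brownian motion $(B^1,B^2)$. Each $L_2$-bounded $\mathbb R^d$-valued martingale $X$ starting at $0$ has a representation and a conjugate:
$$
X=\int u\,dB^1+v\,dB^2,\qquad\widetilde X=\int u\,dB^2-v\,dB^1 .
$$
The conjugate of $\widetilde X$ is $-X$. Since $X+i\widetilde X=\int(u-iv)\,d(B^1+iB^2)$, Itô's formula shows that every polynomial of $X+i\widetilde X$ is a local martingale. Write $X^*=\sup_t\|X_t\|$.

Say that a norm has *property $(W_L)$* if
$$
\mathbb P\big(\|X_t\|\ge La\text{ for some }t<\infty\big)\le\tfrac18\,\mathbb P(\rho<\infty)
$$
whenever $a>0$, $\rho$ is a stopping time, $X=0$ on $[0,\rho]$, and $\widetilde X^*\le a$.

*Step 1: a $D$-algebraic norm has $(W_{L_0})$ with $L_0=480D^2$.* Rescale so that $L_0a=2$, and take $x_0$ in the unit ball with $Q(x_0)=1$, changing the sign of $Q$ if needed. Let $\tau$ be the first time that $\|x_0+X_t\|=1$. The process $Q(x_0+X+i\widetilde X)$ stopped at $\tau$ is a bounded martingale. Also $\widetilde X\equiv0$ on $\{\rho=\infty\}$, and $15D^2a=1/16$. Lemma 2 gives
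$$
1=\mathbb E\operatorname{Re}Q(x_0+X_\tau+i\widetilde X_\tau)\le1-\tfrac12\mathbb P(\tau<\infty)+\tfrac1{16}\mathbb P(\rho<\infty).
$$
If $\|X_t\|\ge2$ for some $t$, then $\tau<\infty$. This proves the claim.

*Step 2: maxima.* Let $\|x\|=\max_{i\le s}\|A_ix\|_i$, let $X,\rho,a$ be as in the definition, and fix $i$. Set $\tau_0=\rho$. For $j\ge1$, let $\tau_j$ be the first time that $\|A_iX_t\|_i=2L_0aj$.

The martingale $A_i(X_t-X_{t\wedge\tau_j})$ vanishes up to $\tau_j$, and its conjugate is bounded by $2a$. Step 1 gives $\mathbb P(\tau_{j+1}<\infty)\le\frac18\mathbb P(\tau_j<\infty)$. Take $j=1+\lceil\log_8s\rceil$ and a union bound over $i$. This proves $(W_L)$ with $L=2L_0j$.

*Step 3: moments.* Assume $(W_L)$. We use the good-$\lambda$ argument (Burkholder, 1973). Let $\rho$ be the first time that $\|X_t\|=\lambda$, and $\tau$ the first time that $\|\widetilde X_t\|=\lambda/(2L)$. Apply $(W_L)$ to $X_{t\wedge\tau}-X_{t\wedge\tau\wedge\rho}$ with $a=\lambda/L$:
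$$
\mathbb P(X^*>2\lambda)\le\tfrac18\mathbb P(X^*\ge\lambda)+\mathbb P\big(\widetilde X^*\ge\lambda/(2L)\big).
$$
Integrate against $d\lambda$ and against $2\lambda\,d\lambda$, using Doob's inequality in the second case. This yields
$$
\mathbb EX^*\le6L\,\mathbb E\widetilde X^*,\qquad
\mathbb E\|X_\infty\|^2\le(12L)^2\,\mathbb E\|\widetilde X_\infty\|^2 .\tag{9}
$$

*Step 4: duality.* Assume $(W_L)$. For $\xi$ with $\mathbb E\|\xi\|^2\le1$, let $Y$ be the martingale with $Y_\infty=\xi-\mathbb E\xi$. The Itô isometry and (9), applied to $\widetilde Y$, give
$$
\mathbb E\langle\xi,X_\infty\rangle=\mathbb E\langle\widetilde Y_\infty,\widetilde X_\infty\rangle\le24L\,\big(\mathbb E\|\widetilde X_\infty\|_\star^2\big)^{1/2}.
$$
Hence $\mathbb E\|X_\infty\|_\star^2\le(24L)^2\,\mathbb E\|\widetilde X_\infty\|_\star^2$. If $X=0$ on $[0,\rho]$ and $\sup_t\|\widetilde X_t\|_\star\le a$, the right side is at most $(24La)^2\,\mathbb P(\rho<\infty)$. By Doob's weak inequality, the dual norm has $(W_{68L})$.

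In either case of the theorem, then, (9) holds for $\|\cdot\|$ with $L=O(D^2\log(2s))$.

*Step 5: regret.* Stop $B^1+iB^2$ each time it has moved a distance $1$ from its previous stopping position. The increments $\omega_t$ are independent and uniform on the unit circle. Put $\sigma_t=\operatorname{sgn}\operatorname{Re}\omega_t$. Given a tree $\mathbf x$, take $v=0$, and $u=\mathbf x_t(\sigma_{1:t-1})$ during the $t$th interval. Then
$$
\mathbb E[X_\infty\mid\sigma]=\frac2\pi\sum_t\sigma_t\mathbf x_t,\qquad
\widetilde X^*\le\max_t\Big\|\sum_{k\le t}(\operatorname{Im}\omega_k)\mathbf x_k\Big\|+\max_t\|\mathbf x_t\|.
$$
Given $\sigma$, the variables $\operatorname{Im}\omega_t$ are independent, symmetric and bounded by $1$. The contraction principle, (2) and (9) give
$$
\mathbb E\Big\|\sum_t\sigma_t\mathbf x_t\Big\|\le9\pi L\;\mathbb E\,\mathrm{Rad}(\mathbf x).\tag{10}
$$

Now follow the construction of Foster et al. (2018, Lemma 2). Define
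$$
\Phi_t(S)=\sup_{\mathbf x}\mathbb E\Big[\Big\|S+\sum_k\sigma_k\mathbf x_k\Big\|-9\pi L\,\mathrm{Rad}(x_{1:t},\mathbf x)\Big],
$$
where the supremum is over all finite trees, including the empty one. This function is convex. It is at most $\|S\|$ by (10), since adding inputs cannot decrease $\mathrm{Rad}$. It is at least $\|S\|-9\pi L\,\mathrm{Rad}(x_{1:t})$. Joining two trees at a root $x_t$ gives
$$
\tfrac12\Phi_t(S+x_t)+\tfrac12\Phi_t(S-x_t)\le\Phi_{t-1}(S).
$$
Predict $\widehat y_t=\frac12[\Phi_t(S_{t-1}-x_t)-\Phi_t(S_{t-1}+x_t)]$. By convexity, $\delta_t\widehat y_t+\Phi_t(S_t)\le\Phi_{t-1}(S_{t-1})$. Summing and using (1) proves part 1.

*Step 6: UMD.* The UMD constant is unchanged if one restricts to differences of the form $\sigma_t\mathbf x_t(\sigma_{1:t-1})$ (Hytönen et al., 2016, Theorem 4.2.5). This time, stop whenever $B^1$ has moved by $1$. Let $\sigma_t$ and $\xi_t$ be the increments of $B^1$ and $B^2$. Given $B^1$, the $\xi_t$ are independent and symmetric. Two applications of (9) give
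$$
\Big\|\sum_t\varepsilon_t\sigma_t\mathbf x_t\Big\|_{L_2}
\le12L\Big\|\sum_t\varepsilon_t\xi_t\mathbf x_t\Big\|_{L_2}
=12L\Big\|\sum_t\xi_t\mathbf x_t\Big\|_{L_2}
\le(12L)^2\Big\|\sum_t\sigma_t\mathbf x_t\Big\|_{L_2}.\qquad\square
$$

**Proof of Proposition 2.** Given the past and $\delta_t$, we have $\mathbb E\omega_t=\delta_t/2$ and $\mathbb E\omega_t^k=0$ for $k\ge2$. So the update in step 4 changes $24R_t\operatorname{Re}Q(\zeta)$ by $\delta_t\widehat y_t$ in conditional expectation.

Divide time into epochs at the resets. For an epoch $I$, let $R_I$ be its scale and $\zeta_I$ its final point. Then
$$
\mathbb E\Big[\sum_t\delta_t\widehat y_t+2\Big\|\sum_t(\operatorname{Re}\omega_t)x_t\Big\|\Big]
\le\mathbb E\sum_IR_I\Big(24\big(\operatorname{Re}Q(\zeta_I)-1\big)+2\|\operatorname{Re}\zeta_I-x_0\|\Big).\tag{11}
$$
Suppose $I$ ends at round $t$. Then $\|\operatorname{Im}\zeta_I\|\le2M_t/R_I$, and $\operatorname{Re}\zeta_I$ is within $M_t/R_I$ of the unit ball. In particular $\|\operatorname{Re}\zeta_I-x_0\|\le3$. We apply Lemma 2 with $\gamma=1/(60D^2)$, in two cases.

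- If $\operatorname{Re}\zeta_I$ is outside the ball, it is within $M_t/R_I$ of the sphere. Then $\operatorname{Re}Q(\zeta_I)\le3/4$, and the epoch contributes at most $0$.
- Otherwise $\operatorname{Re}Q(\zeta_I)\le5/4$, and the epoch contributes at most $12R_I$. Such an epoch is the last one with its scale.

The right side of (11) is therefore at most $24\,\mathbb ER_n\le8640D^2\,\mathbb EM_n$.

Both $\operatorname{Im}\omega_t$ and $(\delta_t-2\operatorname{Re}\omega_t)/3$ are martingale differences with values in $[-1,1]$. Replacing such differences by independent signs, from last to first, cannot decrease the expectation of a convex function. Since the $x_t$ are fixed, (2) gives $\mathbb EM_n\le3\,\mathrm{Rad}$. Likewise $\mathbb E\|S_n-2\sum_t(\operatorname{Re}\omega_t)x_t\|\le3\,\mathrm{Rad}$. Now apply (1). $\square$

### A.3 Proofs from Section 7

Suppose a tree satisfies $\|\sum_t\sigma_t\mathbf x_t\|\ge A$ and $0<\mathrm{Rad}(\mathbf x)\le A'$ on every path. Then the price is at least $A/A'$. To see this, rescale so that $\|\mathbf x_t\|\le1$, and play $x_t=\mathbf x_t$ and $y_t=\sigma_t$ with random signs. The learner's expected absolute loss is at least $n$, while the best comparator has loss $n-\|\sum_t\sigma_t\mathbf x_t\|$. Some fixed path therefore has the required expected regret.

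The norm in part 1 is built from
$$
\Psi(a,r)=\sum_{k=1}^2\Big[\tfrac12(a+kr)^p+\tfrac12(a-kr)^p-a^p\Big].
$$
This is a polynomial in $a^2$ and $r^2$ with nonnegative coefficients. For $r\ge0$,
$$
\tbinom p2a^{p-2}r^2\le\Psi(a,r)\le2(|a|+2r)^p.\tag{12}
$$
The next lemma bounds its failure of convexity.

**Lemma 3.** There are absolute constants $0<\kappa<1<\kappa'$ with the following property. Let $p\ge4$ be even, and let $\psi(a,z)=\Psi(a,|z|)$ for $z$ in a Euclidean space. Then, with $r=|z|$,
$$
\frac{\nabla^2\psi(a,z)[(\alpha,\zeta)]}{p(p-1)}\ge p^2r^2\Big(\kappa\,(|a|+r/2)^{p-4}(\alpha^2+|\zeta|^2)-\kappa'a^{p-4}\alpha^2\Big).
$$

**Proof.** By symmetry and continuity we may assume $a,r>0$. Write $\zeta=\rho z/r+\zeta_\perp$ with $\zeta_\perp\perp z$. The left side equals $H+T|\zeta_\perp|^2$, where
$$
H=\frac12\sum_{k\in\{\pm1,\pm2\}}(a+kr)^{p-2}(\alpha+k\rho)^2-2a^{p-2}\alpha^2,
$$
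$$
T=\sum_{k=1}^2\frac k2\int_{-k}^k(a+\xi r)^{p-2}d\xi\ge(a+r)^{p-2}.
$$
Put $G=p^2r^2(a+r/2)^{p-4}$. The binomial theorem and $\binom{p-2}2\ge p^2/16$ give $G\le64(a+r)^{p-2}$. So $T\ge G/64$, and it remains to bound $H$.

Suppose $pr\ge110a$. Bernoulli's inequality gives $(a+r)^{p-2}\ge56a^{p-2}$. Keep only the terms $k=1,2$ of the sum, and use $(\alpha+\rho)^2+(\alpha+2\rho)^2\ge(\alpha^2+\rho^2)/7$. We obtain
$$
H\ge\tfrac1{28}(a+r)^{p-2}(\alpha^2+\rho^2)\ge\tfrac1{1792}G(\alpha^2+\rho^2).
$$

Suppose $pr<110a$, and put $B=e^{220}$. Then $(a+2r)^j\le Ba^j$ for $0\le j\le p$. By convexity of $t^{p-2}$, the coefficient of $\alpha^2$ in $H$ is nonnegative, and that of $\rho^2$ is at least $5a^{p-2}$. By the mean value theorem, the coefficient of $\alpha\rho$ has absolute value at most $10Bpra^{p-3}$. Hence
$$
H\ge4a^{p-2}\rho^2-25B^2p^2r^2a^{p-4}\alpha^2 .
$$
In this case $G\le64Ba^{p-2}$ and $G\le Bp^2r^2a^{p-4}$. Both cases give the claim with $\kappa=1/(16B)$ and $\kappa'=25B^2+1$. $\square$

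**Proof of Theorem 5, part 1.** Let $\mathcal U=\{\pm p^{-1/2}\}^p$, a set of unit vectors. A *node* is a word $v$ over $\mathcal U$ of length $|v|\le p$. Consider vectors $x=(x_v)$ with one block $x_v\in\mathbb R^p$ per node. Define linear functionals $s_v$ and Euclidean seminorms $r_v$ by
$$
s_\emptyset=0,\qquad
s_{vu}(x)=s_v(x)+\tfrac12\langle u,x_v\rangle,\qquad
r_v(x)^2=|x_v|^2+\tfrac12\sum_{u\in\mathcal U}r_{vu}(x)^2,
$$
where the last sum is omitted if $|v|=p$. With $\theta=\kappa/(4\kappa')$, let
$$
P(x)=\sum_v\theta^{|v|}\,\Psi\big(s_v(x),r_v(x)\big).
$$
This is a form of degree $p$. It is positive definite, because every term is nonnegative and $r_\emptyset$ is a norm.

*Convexity.* Abbreviate $s_v=s_v(x)$ and $r_v=r_v(x)$. By Lemma 3,
$$
\frac{\nabla^2P(x)[h]}{p^3(p-1)}\ge\sum_v\theta^{|v|}\big(\kappa\,\Gamma_v-\kappa'\Delta_v\big),
$$
where
$$
\Gamma_v=r_v^2(|s_v|+r_v/2)^{p-4}\big(s_v(h)^2+r_v(h)^2\big),\qquad
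\Delta_v=r_v^2s_v^{p-4}s_v(h)^2 .
$$
At the root, $\Delta_\emptyset=0$. For the children of any node $v$,
$$
|s_{vu}|\le|s_v|+r_v/2,\qquad
s_{vu}(h)^2\le2\big(s_v(h)^2+r_v(h)^2\big),\qquad
\sum_ur_{vu}^2\le2r_v^2 .
$$
Hence $\sum_u\Delta_{vu}\le4\Gamma_v$. By the choice of $\theta$, the positive term at each node covers the negative terms of all its children. So $P$ is convex, and $P^{1/p}$ is a norm.

*The tree.* Play blocks $j=0,\dots,p$ of $p$ rounds each, starting at $v_0=\emptyset$. In block $j$, present the $p$ coordinate vectors at node $v_j$, each scaled by $p^{-1/2}$. The signs of the block, scaled by $p^{-1/2}$, form a vector $u_j\in\mathcal U$. For $j<p$ set $v_{j+1}=v_ju_j$.

The sum $S=\sum_t\sigma_t\mathbf x_t$ has $S_{v_j}=u_j$. Thus $s_{v_p}(S)=p/2$ and $r_{v_p}(S)=1$. By (12),
$$
P(S)\ge\theta^p\tbinom p2(p/2)^{p-2}\ge(\theta p/2)^p.
$$
Now fix the path and let $Z=\sum_t\epsilon_t\mathbf x_t$. Off the path $r_v(Z)=0$, so those nodes contribute nothing. On the path $r_{v_j}(Z)^2\le2$. By (12),
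$$
\|Z\|\le4^{1/p}\Big(\max_j|s_{v_j}(Z)|+2\sqrt2\Big).
$$
Here $s_{v_j}(Z)=\frac1{2p}\sum_{t\le jp}\sigma_t\epsilon_t$, so the maximum has mean at most $1$ by Doob's inequality. Thus $\mathrm{Rad}\le6$, and the price is at least $\theta p/12$. $\square$

**Proof of Theorem 5, part 2.** For a binary form $f$ of degree $p$, let $\mu(f)=\sum_j\gamma_jf(u_j,v_j)$. We first show that
$$
\mu\big((u\pm v)^2q\big)\le0\quad\text{for every binary form }q\ge0\text{ of degree }p-2.\tag{13}
$$
By continuity we may assume that $q$ is positive definite. On $\mathbb R^2\times\mathbb R$, consider
$$
P(z,w)=|z|^p+w^p+\varepsilon\big(q(z)w^2+|z|^2w^{p-2}\big).
$$
Absorb the mixed derivatives by the AM–GM inequality. For constants $c',C'>0$ depending only on $q$ and $p$, the second derivative in direction $(\zeta,\eta)$ is at least
$$
\big(|z|^{p-2}+c'\varepsilon w^{p-2}-C'\varepsilon w^2|z|^{p-4}\big)|\zeta|^2
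+\big(w^{p-2}+c'\varepsilon|z|^{p-2}-C'\varepsilon|z|^2w^{p-4}\big)\eta^2 .
$$
We have $|z|^{p-2}+c'\varepsilon w^{p-2}\ge(c'\varepsilon)^{2/(p-2)}w^2|z|^{p-4}$, and symmetrically for the second bracket. Since $2/(p-2)<1$, the form $P$ is convex for small $\varepsilon$. It satisfies $\partial_w^2P(z,0)=2\varepsilon q(z)$. Property $3^o$ at $x=e_1$, $y=e_2$, $h=e_3$ now gives (13).

Take $F,\varphi,\Pi_1,\Pi_2$ as in (8) with $N=p$; that identity holds for every even $N$. Choose $\tau_0>0$ with $\varphi(\tau_0)=\pi/4$. Then each $a_k\tau_0\le1$. Since $\arctan t\ge\pi t/4$ on $[0,1]$, we get $\Lambda_p\tau_0\le1$.

We have $F=\frac12(\Pi_1+\Pi_2)^2+\frac12(\Pi_1-\Pi_2)^2$, and $\Pi_1\pm\Pi_2$ vanishes at $\mp\tau_0$. Homogenizing gives
$$
f(u,v):=\tfrac12(u+\tau_0v)^p+\tfrac12(u-\tau_0v)^p=(u+v)^2q_++(u-v)^2q_-
$$
with $q_\pm\ge0$. Thus $\mu(f)\le0$ by (13). But $f^{1/p}$ is a polynomial norm on $\mathbb R^2$, and $2^o$ gives $\mu(f)\ge1-\beta^p\tau_0^p$. Therefore $\beta\ge1/\tau_0\ge\Lambda_p$. $\square$

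**Proof of Theorem 5, part 3.** Index the coordinates of $x$ by sign words of length less than $n$, and define
$$
\nu(x)=\max_{\sigma\in\{\pm1\}^n}\Big|\sum_{t=1}^n\sigma_tx_{\sigma_{1:t-1}}\Big|\le\sqrt n\,|x|,\qquad
\|(a,x)\|=\max\{|a|+|x|,\ \nu(x)\}.
$$
The tree $\mathbf x_t=(0,e_{\sigma_{1:t-1}})$ has $\|\sum_t\sigma_t\mathbf x_t\|=n$. Also
$$
\Big\|\sum_t\epsilon_t\mathbf x_t\Big\|\le\sqrt n+1+\max_j\Big|\sum_{t\le j}\sigma_t\epsilon_t\Big|,
$$
so $\mathrm{Rad}\le4\sqrt n$. The price is at least $\sqrt n/4$.

Let $k=\lceil4n^{1/4}\rceil$ and $u_0=1-\cos(\pi/k)<1/(2\sqrt n)$. With $u=1-a$ and the Chebyshev polynomial $T_k$, set
$$
Q(a,x)=(u^2-|x|^2)\Big(\frac{1-T_k(1-u)}u\Big)^3.
$$
This polynomial has degree $3k-1\le14n^{1/4}$. On the unit ball we have $|x|\le u\le2$, so $0\le Q\le8/u$. Moreover $Q(1-u_0,0)=8/u_0$.

Consider a point of the unit sphere. If $u\ge2u_0$, then $Q\le4/u_0$. If $u<2u_0$, then $a>0$ and $\nu(x)\le\sqrt n\,u<1$, which forces $|x|=u$ and $Q=0$. After normalization, $Q$ therefore satisfies Definition 3. Taking $n=\lfloor(D/14)^4\rfloor$ completes the proof. $\square$
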